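# Benign Overfitting Without Features: Muon Learns Class-Dependent Noise at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Chen (2025) showed that a two-layer ReLU network can profit from memorizing noise whose covariance depends on the class. Their guarantee for this mechanism needs a large noise correlation ratio $\Gamma$, and it covers only test points that the trained network itself selects. We prove that both restrictions disappear when the gradient is orthogonalized, as in the Muon optimizer. On high-dimensional data with no feature at all, full-batch Muon from a small random initialization fits every training label, including wrong ones. Its test error has a sharp transition at $\Gamma=1$: it is exponentially small in the sample size above the threshold and exponentially close to one below it. For random covariances, the error exponent matches that of the best possible learner up to a constant factor. Gradient descent on the same network needs $\Omega(\sqrt d)$ samples in dimension $d$ for a task that Muon solves with a number of samples independent of $d$. The same gap, with $\Omega(d)$ in place of $\Omega(\sqrt d)$, separates the networks that maximize the margin in the Frobenius and spectral norms.

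## 1 Introduction

Neural networks often fit their training data perfectly and still predict well. The usual theory of this *benign overfitting* splits each input into a feature and independent noise (Frei et al., 2022; Cao et al., 2022; Kou et al., 2023). The feature accounts for generalization, and memorized noise is at best harmless. Xu and Chen (2025) pointed out that real classes also differ in their noise covariance, so that memorized noise carries information about the label. They measured this information by a noise correlation ratio $\Gamma$, which compares correlations within a class to correlations between classes.

Their result leaves the strength of this mechanism open. It requires $\Gamma$ to exceed an unspecified constant, whereas noise generated by independent square Gaussian matrices has $\Gamma\approx2$. It also bounds the error only on test points that already correlate strongly with the trained neurons of the correct class. We therefore ask:

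<p align="center"><i>Can memorized noise alone make a neural network as accurate as the data allow?</i></p>

The answer depends on the optimizer. We keep the network and the loss of Xu and Chen, remove the feature, and compare gradient descent (GD) with Muon (Jordan et al., 2024), which replaces the update matrix by its polar factor. Our contributions are as follows.

- We prove a phase transition for Muon at exactly $\Gamma=1$ (Theorem 3.2). For fixed $\Gamma>1$, the error on the whole class distribution is $e^{-\Omega(n)}$, where $n$ is the sample size. For fixed $\Gamma<1$, it is $1-e^{-\Omega(n)}$. The result allows several classes, class imbalance and label noise.
- We show that this rate is optimal. For random covariances, no learner has a better error exponent, up to a constant factor, even as $\Gamma\to1$ (Theorem 3.4).
- We separate the two optimizers. For bounded $\Gamma$, GD has constant test error until $n$ is of order $\sqrt d$ (Theorem 3.3). Margin maximization in the Frobenius norm fails until $n$ is of order $d$, while margin maximization in the spectral norm succeeds (Theorem 3.5).
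- We determine the discrete trajectory of Muon on this nonsmooth network. Two scalars describe it. With a constant step size and weight decay, and without momentum, every neuron switches on and off at alternate steps on every training input of another class.

### 1.1 Related Work

**Benign overfitting in two-layer networks.** The closest work is Xu and Chen (2025). Zhang et al. (2026) study private training in their data model. Xu and Chen also give a constant lower bound for GD when $\Gamma$ is below a constant. Our lower bound for GD is of the same kind and serves as a point of comparison. It uses the weight decomposition of Cao et al. (2022) and a loss-balancing argument in the style of Chatterji and Long (2021) and Kou et al. (2023). Ghorbani et al. (2019) studied classes that differ only in covariance, for quadratic activations and the population risk.

**Theoretical analyses of orthogonalized updates.** Muon without momentum is spectral descent (Carlson et al., 2015). These methods are biased toward a large spectral margin (Fan et al., 2025; Tsilivis et al., 2025; Gronich and Vardi, 2026). For networks, those results identify stationarity conditions and do not bound the test error. Roy and Chakraborty (2026) bound the training loss of Muon on two-layer ReLU networks.

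Statistical comparisons between optimizers are known for linear and deep linear models on imbalanced data (Vasudeva et al., 2025) and for associative memories (Kim, Nichani et al., 2026). Others concern matrix-valued inputs with a class signal (Braun et al., 2026) and high-dimensional multiclass classification (Kim, Song and Yun, 2026). Muon is not always preferable (Dragutinović et al., 2026). To our knowledge, no earlier result shows that Muon trains a ReLU network from a dimension-free number of samples on a task where GD needs polynomially many.

Two ideas in our proof have precedents. Vasudeva et al. (2025) and Ma et al. (2026) reduce spectral dynamics to scalar recursions in smooth problems. Davis and Drusvyatskiy (2025) relate the optimization advantage of spectral updates to the dominant direction created by uncentered activations.

### 1.2 Notation

We write $[m]=\{1,\dots,m\}$ and $\operatorname{avg}_r=\frac1m\sum_{r=1}^m$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, and $\circ$ is the entrywise product. The vectors $e_k$, $\mathbf 1$ and $\mathbf 1_S$ are a coordinate vector, the all-ones vector and the indicator of a set $S$. If $M=U\Lambda V^\top$ is a compact singular value decomposition, then $\operatorname{polar}(M)=UV^\top$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the class fraction $\kappa$ defined below.

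## 2 Problem Setup

**Data distribution.** There are $K\ge2$ classes. An input of class $k$ is $x=A_k\zeta$ with $\zeta$ standard Gaussian, so it has law $\mathcal D_k=\mathcal N(0,\Sigma_k)$ with $\Sigma_k=A_kA_k^\top$. This is the model of Xu and Chen with Gaussian noise and a zero feature patch. Define the effective dimension
$$D=\frac{\min_k\|\Sigma_k\|_F^2}{\max_k\|\Sigma_k\|^2}\le d .$$
We assume $|\operatorname{Tr}\Sigma_k-1|\le D^{-1/2}$ for all $k$. All classes thus have the same mean and, to leading order, the same input norm.

The training inputs $x_i\sim\mathcal D_{y_i^*}$, $i\in[n]$, are independent. The true classes $y_i^*$ and the observed labels $y_i$ are fixed in advance and need not agree. Each class occurs at least $\kappa n$ times in each of the two lists, where $\kappa>0$ is a constant. Let $\mathcal S_j=\{i:y_i=j\}$.

**Definition 2.1 (Noise correlation ratio).** For $k,j\in[K]$, let
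$$v_{k,j}=\sum_{i\in\mathcal S_j}\|A_k^\top A_{y_i^*}\|_F^2,\qquad \Gamma_k=\frac{v_{k,k}}{\max_{j\ne k}v_{k,j}}\in[0,\infty],\qquad \gamma_k=\frac{\Gamma_k-1}{\Gamma_k+1}\in[-1,1].$$

With correct labels, $\Gamma_k$ is the minimum over $j\neq k$ of the ratio $\Gamma_{k,j}$ of Xu and Chen.

**Learner model.** The weight matrix $W\in\mathbb R^{Km\times d}$ has rows $w_{k,r}$. With $\sigma(z)=\max\{z,0\}$, the outputs are
$$F_k(W,x)=\operatorname{avg}_r\sigma(\langle w_{k,r},x\rangle).$$
The test error on class $k$ is $\operatorname{err}_k(W)=\mathbb P_{x\sim\mathcal D_k}[F_k\le\max_{j\ne k}F_j]$. Our lower bounds also hold if ties count as correct.

**Training objective.** Let $\operatorname{logit}_k=e^{F_k}/\sum_je^{F_j}$. The training loss is $\mathcal L(W)=-\frac1n\sum_i\log\operatorname{logit}_{y_i}(W,x_i)$.

**Initialization.** The entries of $W^{(0)}$ are independent $\mathcal N(0,\sigma_0^2)$. We assume $0<\sigma_0\le\eta_0/d$, where $\eta_0\le1$ is the first step size.

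**Training algorithms.** With weight decay $\lambda\in[0,1/2]$, momentum $\beta\in[0,1)$ and $M^{(-1)}=0$, Muon is
$$M^{(t)}=\beta M^{(t-1)}-\nabla\mathcal L(W^{(t)}),\qquad W^{(t+1)}=(1-\lambda)W^{(t)}+\eta_t\sqrt m\,\operatorname{polar}(M^{(t)}).\tag{1}$$
GD is
$$W^{(t+1)}=(1-\lambda)W^{(t)}-\eta_t\,mn\,\nabla\mathcal L(W^{(t)}).\tag{2}$$
The factors $\sqrt m$ and $mn$ only fix the units of $\eta_t$. We set $\sigma'(0)=0$.

## 3 Main Results

Fix $\delta\in(0,1)$ and put
$$\iota=\log\frac{mn}{\delta},\qquad \epsilon=\sqrt{\frac nD}+\sqrt{\frac{n\iota}{m}},\qquad \Delta=\frac1{\sqrt n}+\sqrt n\,\epsilon .$$

**Condition 3.1.** Muon is run for $T\geq2$ steps with one of the following schedules, each of which has a time scale $\tau$.

- **(A) Weight decay, unlimited training.** Here $\beta=0$, $\lambda>0$, $\eta_t=\eta\le1$ and $T=\infty$. Set $\tau=1/\lambda$.
- **(B) No regularization.** Here $\beta=\lambda=0$, $\eta_0=\eta/2$, $\eta_t=\eta\le1$ for $t\geq1$, and $T<\infty$. Set $\tau=T$.
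- **(C) Any momentum.** Here $\beta$, $\lambda$ and $T<\infty$ are arbitrary, and $(\eta_0,\dots,\eta_{T-1})\in(0,1]^T$ avoids a Lebesgue null set determined by $K,\beta,\lambda,T$. Set $\tau=1$. In this case the constants may also depend on the schedule.

Moreover, for a sufficiently large constant $C$,
$$n\ge C\tau^8\iota,\qquad D\ge C\tau^8n^2,\qquad m\ge C\tau^8n^2\iota .$$

The required sample size and width do not depend on $d$. For well-conditioned covariances and a fixed schedule, the dimension requirement is $d\gtrsim n^2$, as in Xu and Chen up to logarithms.

**Theorem 3.2.** Under Condition 3.1, with probability at least $1-\delta$, the iterates (1) satisfy the following for all $2\le t\le T$ and $k\in[K]$.

1. *Interpolation.* Every training input $x_i$ is classified as $y_i$. Under (A) or (B), $\mathcal L(W^{(t)})\le K\exp(-\eta\min\{t,\tau\}/20)$.
2. *Benign overfitting.* If $\gamma_k\ge C_1\tau^2\Delta$, then
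$$\operatorname{err}_k(W^{(t)})\le K\exp(-c_1n\gamma_k^2).$$
3. *Harmful overfitting.* If $\gamma_k\le-C_1\tau^2\Delta$, then
$$\operatorname{err}_k(W^{(t)})\ge1-\exp(-c_1n\gamma_k^2).$$

Here $c_1,C_1$ are positive constants.

When $D\ge n^3$ and $m\ge n^3\iota$, we have $\Delta\le3/\sqrt n$. For a fixed schedule, the whole transition then takes place in the window $\Gamma_k=1+O(n^{-1/2})$. GD has no such transition.

**Theorem 3.3.** Suppose $n\ge C\log(2/\delta)$, $D\ge C(n^2+\iota)$ and $m\ge C\iota$. Run (2) with any positive step sizes satisfying $\eta_t\max_i(1-\operatorname{logit}_{y_i}(W^{(t)},x_i))\le1$. With probability at least $1-\delta$, for all $t\ge1$ and all $k$ with $1+\Gamma_k\le c\sqrt{D/n}$,
$$\operatorname{err}_k(W^{(t)})\ge c\exp(-C\Gamma_k).$$

The two theorems have the following consequences for a fixed schedule.

**Any fixed difference in covariance shape is enough.** Suppose the labels are correct and the classes have equal sizes and equal $\|\Sigma_k\|_F$. Then
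$$\Gamma_k-1=\min_{j\ne k}\frac{\|\Sigma_k-\Sigma_j\|_F^2}{2\operatorname{Tr}(\Sigma_k\Sigma_j)}.$$
If this is a positive constant, Muon reaches error $\varepsilon$ from $O(\log(1/(\varepsilon\delta)))$ samples. GD has constant error up to $n\asymp\sqrt D$, at every stopping time.

**Label noise is benign for Muon and harmful for GD.** Take two equal classes with $\gamma_1,\gamma_2>0$, and flip a fixed fraction $\varrho\in(0,1/2)$ of the labels in each. This multiplies $\gamma_k$ by $1-2\varrho$. Muon fits every flipped label and keeps an exponentially small error. Since now $\Gamma_k\le(1-\varrho)/\varrho$, GD has constant error even if the classes occupy orthogonal subspaces.

**The majority overwhelms the minority at an exact class size.** With correct labels, Muon loses almost all of class $k$ once $|\mathcal S_j|/|\mathcal S_k|$ passes $\|A_k^\top A_k\|_F^2/\|A_k^\top A_j\|_F^2$ for some $j$. Xu and Chen inferred an effect of this kind for GD from an upper bound. For Muon, Theorem 3.2 locates it from both sides.

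We next compare Muon with all learners.

**Theorem 3.4.** Let $K=2$, with $n/2$ correctly labeled samples per class. Let $A_1,A_2\in\mathbb R^{d\times d'}$, $d'\ge d$, have independent $\mathcal N(0,1/(dd'))$ entries. Write $\operatorname{Err}=\frac12\mathbb E[\operatorname{err}_1+\operatorname{err}_2]$, where the expectation includes $A_1$ and $A_2$. Fix a schedule from Condition 3.1, on which the constants may depend. If $C\le n\le d^{1/3}$ and $m=n^4$, then:

1. Muon has $\operatorname{Err}\le C\exp(-cn(d/d')^2)$ at every step $2\le t\le T$.
2. Every learning algorithm has $\operatorname{Err}\ge\frac14\exp(-2n(d/d')^2)$.
3. GD, run as in Theorem 3.3, has $\operatorname{Err}\ge c$ at every step $t\ge1$. This remains true for all $C\le n\le c\sqrt d$ and $C\log n\le m\le e^{cd}$.

In this model $\Gamma_k\approx1+d/d'$. Theorem 3.4 therefore shows that the dependence on both $n$ and $\gamma_k$ in Statement 2 of Theorem 3.2 is optimal.

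The separation also holds for the margin maximizers associated with the two optimizers, and there it extends to $n$ proportional to $D$.

**Theorem 3.5.** Suppose $n\ge C\iota$ and $\epsilon\le c$. Consider the constraints $F_{y_i}(W,x_i)-F_j(W,x_i)\ge1$ for all $i$ and $j\ne y_i$. With probability at least $1-\delta$, they are feasible and the following hold.

1. Every minimizer of $\|W\|$ whose rows lie in the span of the training inputs satisfies Statements 2 and 3 of Theorem 3.2, with $\tau^2\Delta$ replaced by $(\epsilon+n^{-1/2})^{1/2}$.
2. Every minimizer of $\|W\|_F$ has $\operatorname{err}_k\ge c\exp(-C\Gamma_k)$ whenever $1+\Gamma_k\le c\sqrt{D/n}$.

Projecting the rows onto the span preserves the constraints and increases neither norm, so the minimizers in the first statement exist.

## 4 Proof Overview

This section states the four main lemmas. They hold deterministically on the event of Lemma A.1, and Appendices B and C prove them.

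Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, and let $Z^{(t)}=W^{(t)}X^\top$ have entries $Z^{(t)}_{kri}$. The initial sign pattern is $E=\operatorname{sgn}Z^{(0)}$. For $a,b\in\mathbb R^{n\times K}$ with rows $a_i,b_i$, define $Km\times n$ matrices by
$$(E\odot a)_{kri}=E_{kri}a_{ik},\qquad B(a,b)_{kri}=E_{kri}a_{ik}+b_{ik}.$$
Let $\hat a$ have rows $a_i/\|a_i\|$. Let $\bar z(\alpha,\phi)\in\mathbb R^{n\times K}$ have entry $\alpha$ at each position $(i,y_i)$ and $\phi$ elsewhere. For a $Km\times n$ matrix $R$, let $\|R\|_{\max}$ be its largest absolute entry and let $\|R\|_{\rm col}=m^{-1/2}\max_i\|Re_i\|$.

### 4.1 Proof Sketch of Statement 1 in Theorem 3.2

Put $g^{(t)}_{ik}=\mathbb 1\{y_i=k\}-\operatorname{logit}_k(W^{(t)},x_i)$. Suppose $\operatorname{sgn}Z^{(t)}=E\odot\theta$ for a sign matrix $\theta$. Since $\sigma'=(\operatorname{sgn}+1)/2$ away from zero,
$$-\nabla\mathcal L(W^{(t)})=\frac1{2mn}B(\theta\circ g^{(t)},g^{(t)})\,X.\tag{3}$$
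The second argument of $B$ gives a component shared by all neurons of a class. It carries half of the gradient's energy but has rank less than $K$. Orthogonalization almost removes it.

**Lemma 4.1.** Assume Condition 3.1. Let $\bar a_i$ be unit vectors that depend only on $y_i$, and let $\bar b_i=\mu(e_{y_i}-\mathbf 1/K)$ with $\mu\in[1,2]$. Suppose that for all $i$ we have $b_i\perp\mathbf 1$ and $\|a_i-\bar a_i\|,\|b_i-\bar b_i\|\le\nu\le c$. Then
$$\sqrt m\,\operatorname{polar}(B(a,b)X)\,X^\top=E\odot\hat a+R,$$
where $\|R\|_{\rm col}\le C\Delta$ and $\|R\|_{\max}\le C(\Delta+\sqrt{\iota/n}+\nu)$.

The bound on $\|R\|_{\rm col}$ controls the outputs, and the bound on $\|R\|_{\max}$ controls the signs. The first does not involve $\nu$, so an imbalance among the losses cannot amplify itself.

The lemma suggests the following scalar system. Start from $\alpha_0=\phi_0=s_0=0$ and $\theta_0=1$, and let $\theta_t=\operatorname{sgn}\phi_t$ for $t\ge1$. Define
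$$p_t=\frac1{e^{(\alpha_t-|\phi_t|)/2}+K-1},\qquad u_t=\sum_{t'\le t}\beta^{t-t'}p_{t'},\qquad u_t'=\sum_{t'\le t}\beta^{t-t'}p_{t'}\theta_{t'},$$
and $N_t=((K-1)^2u_t^2+(K-1)u_t'^2)^{1/2}$. The recursion is
$$\alpha_{t+1}=(1-\lambda)\alpha_t+\eta_t\frac{(K-1)u_t}{N_t},\qquad \phi_{t+1}=(1-\lambda)\phi_t-\eta_t\frac{u_t'}{N_t},\qquad s_{t+1}=(1-\lambda)s_t+\eta_t.\tag{4}$$
The null set in schedule (C) consists of the step sizes for which $\phi_t=0$ for some $1\le t\le T$.

**Lemma 4.2.** Under Condition 3.1, for all $2\le t\le T$,
$$\|Z^{(t)}-E\odot\bar z(\alpha_t,\phi_t)\|_{\rm col}\le Cs_t\tau^2\Delta,\qquad cs_t+|\phi_t|\le\alpha_t\le s_t.$$

Every training margin is therefore close to $(\alpha_t-|\phi_t|)/2>0$.

### 4.2 Proof Sketch of Statements 2 and 3 in Theorem 3.2

By Lemma 4.2, each neuron is close to a randomly signed sum of training inputs. On a test input of class $k$, the mean of $F_j$ is then approximately an increasing function of $v_{k,j}=\mathbb E\sum_{i\in\mathcal S_j}\langle x_i,x\rangle^2$. The network thus ranks the classes as the classical nearest-subspace rule does (Oja, 1983). Because the updates have bounded spectral norm, the fluctuations of the outputs are smaller than the largest mean by a factor of order $\sqrt n$.

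**Lemma 4.3.** Let $s>0$ and $W=W'+U$. Suppose the rows of $W'$ have norm at most $2s/\sqrt d$, the rows of $U$ lie in the span of the training inputs, and $\|U\|\le Cs\sqrt m$. Suppose that for some sign matrix $E'$,
$$\|UX^\top-E'\odot\bar z(\alpha,\phi)\|_F\le s\xi\sqrt{mn},$$
where $cs+|\phi|\le\alpha\le s$ and $\xi\ge n^{-1/2}+(n/D)^{1/4}$. Then Statements 2 and 3 of Theorem 3.2 hold for $W$, with $\xi$ in place of $\tau^2\Delta$.

### 4.3 Proof Sketch of Theorem 3.3

GD keeps the shared component in (3). All neurons of class $j$ then lean toward $\sum_{i\in\mathcal S_j}x_i$, and a single Gaussian coordinate of the test input can overturn the prediction.

**Lemma 4.4.** Let $s>0$ and $w_{l,r}=w'_{l,r}+\sum_i\rho_{lri}x_i$, where $\|w'_{l,r}\|\le2s/\sqrt d$ and $\rho_{lri}\le0$ for $l\ne y_i$. Suppose
$$\max_l\operatorname{avg}_r\|\rho_{lr}\|\le Cs\sqrt n,\qquad \sum_i\big(cs-\operatorname{avg}_r\rho_{y_i,r,i}\big)_+\le Csn\sqrt{n/D}.$$
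Then there are constants $c',C'$ such that $\operatorname{err}_k(W)\ge c'\exp(-C'\Gamma_k)$ whenever $1+\Gamma_k\le c'\sqrt{D/n}$.

## 5 Conclusions

Memorized noise can by itself give a ReLU network an optimal error exponent, up to a constant factor. Under GD, this is prevented by a low-rank component that all neurons of a class share. Orthogonalizing the update suppresses that component and turns the noise correlation ratio into a sharp threshold.

Our analysis assumes Gaussian noise with nearly equal traces, no feature patch, full batches and exact polar factors. With momentum, it covers any fixed horizon, with constants that depend on the schedule. Whether the trajectory results extend to $n$ proportional to $d$, as the margin results do, remains open.

## Appendix A Key Lemmas

Besides Hoeffding's inequality, we use the following standard facts.

- **(F1)** If $Q=\sum_ia_i\zeta_i^2$ with $\zeta$ standard Gaussian, $0\le a_i\le b$ and $\mu=\sum_i a_i$, then $\mathbb P[|Q-\mu|>2\sqrt{b\mu z}+2bz]\le2e^{-z}$ (Laurent and Massart, 2000).
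- **(F2)** An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb P[f\ge\mathbb Ef+z]\le e^{-z^2/(2L^2)}$.
- **(F3)** Let $u_1,\dots,u_m\in\mathbb R^N$ be i.i.d. with $\|u_r\|^2\le N$ and second moment matrix $S$, where $I/2\preceq S\preceq2I$. For $0<z\le1$, $\mathbb P[\|\operatorname{avg}_ru_ru_r^\top-S\|>z]\le2Ne^{-cmz^2/N}$ (Tropp, 2012).
- **(F4)** If $R\succeq0$ has unit diagonal, then $\|R\circ M\|\le\|M\|$ (Bhatia, 2007, Chapter 1).
- **(F5)** The geometric mean $P\#Q=P^{1/2}(P^{-1/2}QP^{-1/2})^{1/2}P^{1/2}$ of positive definite matrices is monotone in each argument in the semidefinite order (Bhatia, 2007, Chapter 4).
- **(F6)** The two error probabilities of any test between laws $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov, 2009, Chapter 2).

Put
$$H=XX^\top,\qquad Q_k=X\Sigma_kX^\top,\qquad \Omega_k=\operatorname{diag}\big(\operatorname{Tr}(\Sigma_k\Sigma_{y_i^*})\big)_{i\in[n]},\qquad\omega_k=\|\Omega_k\|.$$
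Then $v_{k,j}=\sum_{i\in\mathcal S_j}(\Omega_k)_{ii}$. Let $j_k\ne k$ maximize $v_{k,j}$. The largest entry of $\Omega_k$ occurs at least $\kappa n$ times, so
$$v_{k,k}+v_{k,j_k}\ge\frac1K\sum_jv_{k,j}\ge cn\omega_k.\tag{5}$$
We always have $D\ge4$, so the traces lie in $[1/2,2]$. From $\|\Sigma_k\|_F^2\le\|\Sigma_k\|\operatorname{Tr}\Sigma_k$ we get $\max_j\|\Sigma_j\|\le2/D$. Also $\omega_k\ge\|\Sigma_k\|_F^2\ge1/(4d)$. Hence
$$\|w\|\le2s/\sqrt d\quad\Longrightarrow\quad\|\Sigma_k^{1/2}w\|\le Cs\sqrt{\omega_k/D}.\tag{6}$$
Let $E_k\in\{\pm1\}^{m\times n}$ be the block of $E$ that belongs to class $k$.

**Lemma A.1.** Suppose $n\ge C\log(2/\delta)$, $D\ge C(n+\iota)$ and $m\ge C\iota$. With probability at least $1-\delta$, the following hold for all indices.

- **(a)** $\|H-I\|\le C\sqrt{n/D}$ and $\|Q_k-\Omega_k\|\le C\omega_k\sqrt{n/D}$.
- **(b)** $\|w^{(0)}_{k,r}\|\le2\eta_0/\sqrt d$, and hence $\|Z^{(0)}\|_{\max}\le C\eta_0/\sqrt D$.
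- **(c)** Every column of $E_k$ has at least $m/3$ positive entries.
- **(d)** If $m\ge Cn\iota$, then $\|\frac1m[E_k\ \mathbf 1]^\top[E_k\ \mathbf 1]-I\|\le C\epsilon$.
- **(e)** If $D\ge Cn^2$, then $|\sum_{i\in\mathcal S_j}E_{kri}|\le C\sqrt{n\iota}$.

*Proof.* (a) For a unit vector $u$, the vector $X^\top u$ is Gaussian with covariance $\sum_iu_i^2\Sigma_{y_i^*}$. Thus (F1) applies to $u^\top Hu$ with $b=2/D$ and a mean within $D^{-1/2}$ of $1$. It applies to $u^\top Q_ku$ with $b=\max_j\|\Sigma_j\|^2\le\omega_k/D$ and mean $u^\top\Omega_ku\le\omega_k$. Take $z=4n$ and a union bound over a $1/4$-net of the sphere with at most $9^n$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net.

(b) and (c) follow from (F1) and Hoeffding's inequality, since $d\ge D\ge C\iota$ and $m\ge C\iota$.

(d) Condition on $X$ satisfying (a), and let $R$ be the correlation matrix of $H$. The rows of $[E_k\ \mathbf 1]$ are i.i.d. with squared norm $n+1$. Their second moment matrix is block diagonal, with blocks $\frac2\pi\arcsin[R]$, taken entrywise, and $1$. The Taylor coefficients $a_j$ of $\frac2\pi\arcsin$ are nonnegative and sum to one. By (F4),
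$$\Big\|\tfrac2\pi\arcsin[R]-I\Big\|=\Big\|\sum_{j\ge1}a_jR^{\circ(j-1)}\circ(R-I)\Big\|\le\|R-I\|\le C\sqrt{n/D}.$$
Now apply (F3).

(e) A row of $E$ is the sign vector of a sample from $\mathcal N(0,H)$, and $\|H-I\|_F\le Cn/\sqrt D\le1/2$. The density of $\mathcal N(0,H)$ relative to $\mathcal N(0,I)$ has second moment $\det(I-(H-I)^2)^{-1/2}\le2$. By Cauchy–Schwarz, an event of probability $p$ under $\mathcal N(0,I)$ has probability at most $\sqrt{2p}$ under $\mathcal N(0,H)$. Under $\mathcal N(0,I)$ the signs are independent, so Hoeffding's inequality and a union bound finish the proof. ∎

By (d), the columns of $E_k$ have means $O(\epsilon)$. Since $\sigma(z)=(|z|+z)/2$ is 1-Lipschitz, any $W$ and $z\in\mathbb R^{n\times K}$ satisfy
$$\big|F_k(W,x_i)-|z_{ik}|/2\big|\le\|WX^\top-E\odot z\|_{\rm col}+C\epsilon|z_{ik}|.\tag{7}$$

## Appendix B Training Loss Analysis

### B.1 Proof of Lemma 4.1

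Let $B=B(a,b)$, $G=B^\top B/m$, $\Lambda=\operatorname{diag}(\|a_i\|)$ and $G_0=\Lambda^2+bb^\top$. The entries of $\Lambda$ lie in $[1-\nu,1+\nu]$. For $v\in\mathbb R^n$, the $k$-th block of $Bv$ is $E_k(ae_k\circ v)+\mathbf 1\langle be_k,v\rangle$. Applying Lemma A.1(d) to each block and summing gives
$$(1-C\epsilon)G_0\preceq G\preceq(1+C\epsilon)G_0 .$$
In particular $B$ has full column rank. Write $BX=(BH^{1/2})(H^{-1/2}X)$, where the second factor has orthonormal rows. Then
$$\sqrt m\,\operatorname{polar}(BX)X^\top=BH^{1/2}(H^{1/2}GH^{1/2})^{-1/2}H^{1/2}=B\,(H\#G^{-1}).$$
By (F5) and Lemma A.1(a), $H\#G^{-1}$ lies between $(1-C\epsilon)G_0^{-1/2}$ and $(1+C\epsilon)G_0^{-1/2}$. Since $G_0\succeq I/4$, it is within $C\epsilon$ of $G_0^{-1/2}$ in norm. The rows of $B$ have norm at most $C\sqrt n$. Replacing $H\#G^{-1}$ by $G_0^{-1/2}$ therefore changes each entry of the product by at most $C\sqrt n\epsilon\le C\Delta$.

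It remains to evaluate $BG_0^{-1/2}$. Row $(k,r)$ of $B$ is $f+be_k$, where $f_i=E_{kri}a_{ik}$. For $u\ge0$, put $P=(\Lambda^2+u^2I)^{-1}$ and $J=(I+b^\top Pb)^{-1}$. The Woodbury identity gives
$$(G_0+u^2I)^{-1}(f+be_k)=Pf+PbJ(e_k-b^\top Pf).$$
We integrate using $G_0^{-1/2}=\frac2\pi\int_0^\infty(G_0+u^2I)^{-1}du$. The first term gives $\Lambda^{-1}f$, which is row $(k,r)$ of $E\odot\hat a$.

For the second term, every unit vector $z\perp\mathbf 1$ in $\mathbb R^K$ satisfies
$$\|bz\|\ge\|\bar bz\|-\nu\sqrt n\ge(\sqrt\kappa-\nu)\sqrt n .$$
So $b^\top Pb\succeq cn(1+u^2)^{-1}I$ on the invariant subspace $\mathbf 1^\perp$, which contains every $b_i$. It follows that $P_{ii}\|Jb_i\|\le C/(u^2+n)$. The second term thus contributes to entry $(k,r,i)$ at most
$$C\int_0^\infty\frac{1+\|b^\top Pf\|}{u^2+n}\,du.\tag{8}$$
We have $(1+u^2)\,b^\top Pf=\sum_iE_{kri}\chi_i$, where $\chi_i=(1+u^2)P_{ii}a_{ik}b_i$. The vector $\chi_i$ does not depend on $r$. It is within $C\nu$ of $\bar a_{ik}\bar b_i$, which is bounded and depends only on $k$ and $y_i$. By Lemma A.1(e), the sum has norm at most $C(\sqrt{n\iota}+\nu n)$ for every $r$. By Lemma A.1(d), its root mean square over $r$ is at most $C\sqrt n$. Finally,
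$$\int_0^\infty\frac{du}{u^2+n}=\frac{\pi}{2\sqrt n},\qquad\int_0^\infty\frac{du}{(1+u^2)(u^2+n)}\le\frac\pi{2n}.$$
So (8) is at most $C(\sqrt{\iota/n}+\nu)$ for every $r$. By Minkowski's inequality, its root mean square over $r$ is at most $C/\sqrt n$. ∎

### B.2 Proof of Lemma 4.2

Write $\bar z^{(t)}=\bar z(\alpha_t,\phi_t)$ and $\theta^{(t)}=\bar z(1,\theta_t)$. From (4), $\alpha_t\le s_t$, and $(1-\lambda)^t\eta_0\le s_t$ for $t\ge1$.

**The scalar system under (A) and (B).** Let $q=\sqrt{1-1/K}$, $h_0=0$ and $h_{t+1}=\eta_t-(1-\lambda)h_t$. Under (A),
$$s_t=\eta\frac{1-(1-\lambda)^t}{\lambda},\qquad h_t=\eta\frac{1-(\lambda-1)^t}{2-\lambda}.$$
Under (B), $s_t=(t-\frac12)\eta$ and $h_t=\eta/2$ for $t\ge1$. In both cases, for $1\le t\le T$,
$$\tfrac\eta2\min\{t,\tau\}\le s_t\le\tau,\qquad h_t\ge\frac{s_t}{2\tau},\qquad h_t\le\tfrac23s_t\ \text{ if }t\ge2.\tag{9}$$
Since $h_t>0$, the solution of (4) is $\alpha_t=qs_t$ and $\phi_t=(-1)^tqh_t/(K-1)$, with $\theta_t=(-1)^t$. Hence
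$$\alpha_t-|\phi_t|\ge s_t/(3\sqrt2)\qquad(t\ge2).\tag{10}$$

**The network under (A) and (B).** Let $\bar g_i=(e_{y_i}-\mathbf 1/K)/q$, which is a unit vector. Define $z^{(0)}=0$ and
$$z^{(t+1)}=(1-\lambda)z^{(t)}+\eta_t\,\theta^{(t)}\circ\hat g^{(t)}.$$
Then $|z^{(t)}_{ik}|\le s_t$, and $\bar z^{(t)}$ satisfies the same recursion with $\bar g$ in place of $\hat g^{(t)}$. We prove by induction on $t$ that, for all $i$:

1. $\operatorname{sgn}Z^{(t)}=E\odot\theta^{(t)}$.
2. $\|\hat g_i^{(t)}-\bar g_i\|\le C_2\tau^2\Delta$.
3. $\|g_i^{(t)}/N_t-\bar g_i\|\le\nu$, where $\nu=C_3\tau^3\Delta$.

The unnumbered constants below do not depend on $C_2$ or $C_3$. We choose $C_2$ first, then $C_3$, and the constant of Condition 3.1 last. That condition makes $\tau^4\Delta$ and $\tau\sqrt{\iota/n}$ as small as we need.

At $t=0$, claim 1 is the definition of $E$. All outputs are $O(\Delta)$ by Lemma A.1(b), which gives claims 2 and 3.

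Suppose the claims hold before time $t$. By (3) and the scale invariance of the polar factor, Lemma 4.1 applies at each step $t'<t$, with $b=g^{(t')}/N_{t'}$, $a=\theta^{(t')}\circ b$ and $\mu=1/q$. Summing the updates and the initialization gives
$$\|Z^{(t)}-E\odot z^{(t)}\|_{\rm col}\le Cs_t\Delta,\qquad\|Z^{(t)}-E\odot z^{(t)}\|_{\max}\le Cs_t(\Delta+\sqrt{\iota/n}+\nu).\tag{11}$$
Claim 2 at the earlier times gives
$$|z^{(t)}_{ik}-\bar z^{(t)}_{ik}|\le C_2s_t\tau^2\Delta.\tag{12}$$
By (9), $\bar z^{(t)}_{ik}$ has sign $\theta^{(t)}_{ik}$ and absolute value at least $cs_t/\tau$. This exceeds the sum of the entrywise errors in (11) and (12). Claim 1 follows, and also $\operatorname{sgn}z^{(t)}=\theta^{(t)}$. By (7) and (11),
$$F_k(W^{(t)},x_i)=\tfrac12\theta^{(t)}_{ik}z^{(t)}_{ik}+O(\tau\Delta).\tag{13}$$
The same identity holds at all earlier times, including time $0$.

For claim 2, fix $i$ and two classes $j,k\ne y_i$, and let $\psi_{t'}=z^{(t')}_{ik}-z^{(t')}_{ij}$. By the mean value theorem, $\operatorname{logit}_k-\operatorname{logit}_j$ equals $F_k-F_j$ times a number between these two probabilities. Both probabilities are at most $\|g_i\|$. So $\hat g_{ik}-\hat g_{ij}=-\vartheta(F_k-F_j)$ for some $\vartheta\in[0,1]$. With (13), this yields
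$$\psi_{t'+1}=(1-\lambda-\eta_{t'}\vartheta/2)\,\psi_{t'}+O(\eta_{t'}\tau\Delta).$$
The factor in front of $\psi_{t'}$ lies in $[0,1-\lambda]$, so $|\psi_t|\le Cs_t\tau\Delta\le C\tau^2\Delta$. By (13), the outputs of the wrong classes on $x_i$ differ by at most $C\tau^2\Delta$. The vector $\hat g_i$ is a smooth function of these differences alone, and it equals $\bar g_i$ when they vanish. This proves claim 2 and fixes $C_2$.

Finally, (12) and (13) put every output within $C(1+C_2)\tau^3\Delta$ of $|\bar z^{(t)}_{ik}|/2$. Each wrong class therefore has probability $p_t(1+O((1+C_2)\tau^3\Delta))$. Since $N_t=Kqp_t$, claim 3 follows and fixes $C_3$. This closes the induction, and (10)–(12) give the lemma.

**Schedule (C).** We always have $\phi_1<0$. If $\phi_t\ne0$, then $\phi_{t+1}$ is an affine function of $\eta_t$ with a nonzero constant term, so it vanishes for at most one value of $\eta_t$. By Fubini's theorem, the excluded step sizes form a null set.

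Since $|u_t'|\le u_t$, we have $\alpha_{t+1}-|\phi_{t+1}|\ge(1-\lambda)(\alpha_t-|\phi_t|)$. At $t=1$ this inequality is strict. Indeed, $|u_1'|<u_1$ if $\beta>0$, and the two terms that make up $\phi_2$ have opposite signs if $\beta=0$. Thus $\alpha_t-|\phi_t|\ge cs_t$ for $2\le t\le T$, with $c$ depending on the schedule.

We show by induction that $Z^{(t)}-E\odot\bar z^{(t)}$ is $O(\Delta)$ in $\|\cdot\|_{\rm col}$ and $O(\Delta+\sqrt{\iota/n})$ in $\|\cdot\|_{\max}$. The constants may grow with $t\le T$. Lemma A.1(b) gives the case $t=0$.

Suppose the bounds hold up to time $t$. Since $\alpha_{t'}>0$ and $\phi_{t'}\ne0$ for $t'\ge1$, we have $\operatorname{sgn}Z^{(t')}=E\odot\theta^{(t')}$ for all $t'\le t$. By (7), every wrong class has probability $p_{t'}+O(\Delta)$ at time $t'$. By (3), $M^{(t)}$ is a positive multiple of $B(a,b)X$ with
$$a=\frac1{N_t}\sum_{t'\le t}\beta^{t-t'}\theta^{(t')}\circ g^{(t')},\qquad b=\frac1{N_t}\sum_{t'\le t}\beta^{t-t'}g^{(t')}.$$
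Lemma 4.1 applies with $\bar a=\bar z((K-1)u_t/N_t,\,-u_t'/N_t)$, $\mu=Ku_t/N_t\in[1,2]$ and $\nu=O(\Delta)$. Since $\hat a=\bar a+O(\Delta)$ entrywise, comparing (1) with (4) gives the bounds at time $t+1$. ∎

### B.3 Proof of Statement 1 in Theorem 3.2

By Lemma 4.2 and (7), every margin $F_{y_i}(W^{(t)},x_i)-F_j(W^{(t)},x_i)$ with $j\ne y_i$ is at least $\frac12(\alpha_t-|\phi_t|)-Cs_t\tau^2\Delta>0$. Under (A) or (B), it is at least $s_t/10$ by (10). Hence $\mathcal L(W^{(t)})\le Ke^{-s_t/10}$, and (9) completes the proof. ∎

## Appendix C Test Loss Analysis

### C.1 Proof of Lemma 4.3 and of Statements 2 and 3 in Theorem 3.2

Write $U=YX$ with $Y=UX^\top H^{-1}$. Then $\|Y\|\le Cs\sqrt m$ and $Y-UX^\top=Y(I-H)$. With $\bar Y=E'\odot\bar z(\alpha,\phi)$, Lemma A.1(a) gives $\|Y-\bar Y\|_F\le Cs\xi\sqrt{mn}$. Let the test input be $x=\Sigma_k^{1/2}\zeta$.

**Means.** We have $\mathbb EF_j=(2\pi)^{-1/2}\operatorname{avg}_r\|\Sigma_k^{1/2}w_{j,r}\|$. For any $y\in\mathbb R^n$,
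$$\big|\|\Sigma_k^{1/2}X^\top y\|-\|\Omega_k^{1/2}y\|\big|\le\|Q_k-\Omega_k\|^{1/2}\|y\|\le C\xi\sqrt{\omega_k}\,\|y\|.$$
Every row $\bar y$ in block $j$ of $\bar Y$ has $\|\Omega_k^{1/2}\bar y\|=\mu_j$, where
$$\mu_j^2=\phi^2\sum_lv_{k,l}+(\alpha^2-\phi^2)v_{k,j}\le s^2n\omega_k .$$
The rows of $Y$ in each block have average norm at most $Cs\sqrt n$, and their average distance to the rows of $\bar Y$ is at most $Cs\xi\sqrt n$. Using (6) for $W'$, we obtain
$$\mathbb EF_j=\mu_j/\sqrt{2\pi}+O(s\xi\sqrt{n\omega_k}).\tag{14}$$
Among the classes $j\ne k$, the largest $\mu_j$ occurs at $j_k$, and
$$\mu_k-\mu_{j_k}=\frac{(\alpha^2-\phi^2)\,\gamma_k\,(v_{k,k}+v_{k,j_k})}{\mu_k+\mu_{j_k}}.$$
This has the sign of $\gamma_k$. By (5), its absolute value is at least $cs|\gamma_k|\sqrt{n\omega_k}$. When $|\gamma_k|\ge C_1\xi$, it dominates the error in (14).

**Fluctuations.** By Cauchy–Schwarz and (6), the Lipschitz constant of $F_j$ as a function of $\zeta$ is at most
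$$m^{-1/2}\|Y\|\,\|Q_k\|^{1/2}+Cs\sqrt{\omega_k/D}\le Cs\sqrt{\omega_k}.$$
If $\gamma_k\ge C_1\xi$, apply (F2) to $F_j-F_k$ for each $j\ne k$ and take a union bound. If $\gamma_k\le-C_1\xi$, apply it to $F_k-F_{j_k}$. Each application gives probability at most $\exp(-c_1n\gamma_k^2)$. This proves Lemma 4.3.

For Theorem 3.2, take $s=s_t$ and $W'=(1-\lambda)^tW^{(0)}$. The remainder $U$ is a combination of polar factors whose rows lie in the span of the training inputs, and $\|U\|\le s_t\sqrt m$. Lemmas 4.2 and A.1(b) give the other hypotheses with $\xi=C\tau^2\Delta$. This value is admissible because $(n/D)^{1/4}\le\sqrt\epsilon\le\Delta$. ∎

### C.2 Proof of Lemma 4.4

Put $j=j_k$, $v=v_{k,j}$ and $\tilde v=n\omega_k\sqrt{n/D}$. By (5), $n\omega_k\le C(1+\Gamma_k)v$. Taking $c'$ small therefore makes $\tilde v/v$ smaller than any prescribed constant. For $h>0$, define
$$u=h\,\Sigma_k^{1/2}X^\top\mathbf 1_{\mathcal S_j},\qquad x_\circ=\Sigma_k^{1/2}u .$$
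Then $Xx_\circ=hQ_k\mathbf 1_{\mathcal S_j}$ and $\|u\|^2\le h^2(v+C\tilde v)\le2h^2v$. By Lemma A.1(a) and (6),
$$\operatorname{avg}_r\Big|\langle w_{l,r},x_\circ\rangle-h\sum_{i\in\mathcal S_j}\rho_{lri}(\Omega_k)_{ii}\Big|\le Chs\tilde v\qquad\text{for every }l .$$
For $l=k$, the inner sum is nonpositive. For $l=j$, its average over $r$ is at least $csv-Cs\tilde v$. We use $\sigma(a+b)\ge b-|a|$ for class $j$ and $\sigma(a+b)\le\sigma(b)+|a|$ for class $k$. This gives
$$F_j(W,x+x_\circ)-F_k(W,x+x_\circ)\ge chsv-\operatorname{avg}_r\big(|\langle w_{j,r},x\rangle|+|\langle w_{k,r},x\rangle|\big).$$
For $x=\Sigma_k^{1/2}\zeta$, the last average has expectation at most $Cs\sqrt{n\omega_k}$. Choose $h$ to be a large constant times $\sqrt{n\omega_k}/v$. By Markov's inequality, the right side is positive with probability at least $1/2$.

Let $\mathcal A$ be the set of $\zeta$ for which $F_j>F_k$ at $\Sigma_k^{1/2}\zeta$. The density of $\zeta+u$ relative to $\zeta$ has second moment $e^{\|u\|^2}$. By Cauchy–Schwarz,
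$$\tfrac14\le\mathbb P[\zeta+u\in\mathcal A]^2\le e^{\|u\|^2}\,\mathbb P[\zeta\in\mathcal A].$$
Finally, $\|u\|^2\le Cn\omega_k/v\le C(1+\Gamma_k)$. ∎

### C.3 Proof of Theorem 3.3

Under (2), $w^{(t)}_{k,r}=(1-\lambda)^tw^{(0)}_{k,r}+\sum_i\rho^{(t)}_{kri}x_i$, where $\rho^{(0)}=0$ and
$$\rho^{(t+1)}_{kri}=(1-\lambda)\rho^{(t)}_{kri}+\eta_tg^{(t)}_{ik}\mathbb 1\{Z^{(t)}_{kri}>0\}.$$
Let $\ell^{(t)}_i=g^{(t)}_{i,y_i}$, $L_i^{(0)}=0$, $L_i^{(t+1)}=(1-\lambda)L_i^{(t)}+\eta_t\ell_i^{(t)}$ and $L_*=\max_iL_i$. Then $|\rho_{kri}|\le L_i$. Moreover, $\rho_{kri}$ is nonnegative for $k=y_i$ and nonpositive otherwise.

If a margin of sample $i$ is at most $2$, then $\ell_i\ge1/(1+e^2)\ge1/9$. This holds at $t=0$, so $(1-\lambda)^t\eta_0\le9L_*^{(t)}$ for $t\ge1$. By Lemma A.1(a) and (b),
$$|Z^{(t)}_{kri}-\rho^{(t)}_{kri}|\le CnD^{-1/2}L^{(t)}_*\le L^{(t)}_*/500.\tag{15}$$

We claim that for all $t\ge1$ and all $i,j,r$,
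$$L_j\le18L_i,\qquad \rho_{y_i,r,i}=L_i\ \text{ whenever }E_{y_i,r,i}=1 .$$
Both parts hold at $t=1$. Suppose they hold at time $t$. The error in (15) is then at most $L_i/24$. So the neurons in the second part are active on $x_i$, and that part persists. By Lemma A.1(c), all margins of sample $i$ lie in $[L_i/4,2L_i]$. For the first part there are three cases.

- If $L_j\ge8L_i$, every margin of $j$ is at least every margin of $i$. Then $\ell_j\le\ell_i$, and the inequality persists.
- If $L_i\le1$, then $\ell_j\le1\le9\ell_i$, and the inequality persists.
- Otherwise, $L_j^{(t+1)}\le8L_i^{(t)}+1\le9L_i^{(t)}\le18L_i^{(t+1)}$.

This proves the claim. It gives $\operatorname{avg}_r\rho_{y_i,r,i}\ge L_*/54$ for every $i$, so Lemma 4.4 applies with $s=9L_*$. ∎

### C.4 Proof of Theorem 3.4

**The covariances.** With probability at least $1-Ce^{-cd}$, we have $\|A_k\|\le3/\sqrt d$ and $|\operatorname{Tr}\Sigma_k-1|\le d^{-1/2}$. This follows from (F1), (F2) and the bound $\sqrt d+\sqrt{d'}$ on the expected norm of a standard Gaussian $d\times d'$ matrix. On this event, $cd\le D\le d$ and the trace assumption holds.

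For a $d\times N$ matrix $A$ with independent $\mathcal N(0,1/(dd'))$ entries,
$$\mathbb E\operatorname{Tr}\big((AA^\top)^2\big)=\frac{dN(d+N+1)}{(dd')^2}.$$
The fourth root of this trace is a Schatten norm, so it is $(dd')^{-1/2}$-Lipschitz in the standardized entries. For $N\in\{d',2d'\}$ it has order $d^{-1/4}$. By (F2), the trace is within a factor $1+O(d^{-1/2})$ of its mean with probability at least $1-Ce^{-c\sqrt d}$. Applying this to $A_1$, $A_2$ and $[A_1\ A_2]$ gives
$$d\operatorname{Tr}\Sigma_k^2=1+d/d'+O(d^{-1/2}),\qquad d\operatorname{Tr}(\Sigma_1\Sigma_2)=1+O(d^{-1/2}).$$
Hence $\Gamma_k=1+d/d'+O(d^{-1/2})\le3$.

**Statements 1 and 3.** Take $\delta=e^{-c'n}$ with $c'$ small. Then Condition 3.1 holds and $\Delta=O(n^{-1/2})$. If $d/d'\ge C/\sqrt n$, then $\gamma_k\ge d/(4d')\ge C_1\tau^2\Delta$, and Theorem 3.2 gives
$$\operatorname{Err}\le2e^{-cn(d/d')^2}+e^{-c'n}+Ce^{-c\sqrt d}.$$
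This implies Statement 1. If $d/d'<C/\sqrt n$, the statement holds by enlarging its prefactor. Statement 3 follows from Theorem 3.3 with $\delta=1/4$.

**Statement 2.** Condition on the latent vectors $\zeta_i$ of the training inputs. By rotation invariance, applied to each class separately, we may assume they are supported on the first $n/2$ coordinates. Let $Y_k$ consist of the first $n/2$ columns of $A_k$. Let $\zeta'$ consist of the last $d'-n/2$ coordinates of the test input's latent vector, and put $V=\|\zeta'\|^2/(dd')$.

Reveal the $\zeta_i$, $Y_1$, $Y_2$ and $V$ to the learner. These determine the training set, and their law does not depend on the test class. Given them, a test input of class $k$ has law $\mathcal N(0,\Psi_k)$ with $\Psi_k=Y_kY_k^\top+VI$. The two Kullback–Leibler divergences between these laws sum to
$$\tfrac12\operatorname{Tr}\big[\Psi_1^{-1}(\Psi_1-\Psi_2)\Psi_2^{-1}(\Psi_1-\Psi_2)\big]\le\frac{\|\Psi_1-\Psi_2\|_F^2}{2V^2}.$$
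The numerator and denominator are independent, and
$$\mathbb E\|\Psi_1-\Psi_2\|_F^2=\frac{nd(d+1)}{(dd')^2},\qquad\mathbb EV^{-2}=\frac{(dd')^2}{(d'-n/2-2)(d'-n/2-4)}\le4d^2 .$$
The smaller divergence therefore has expectation at most $2n(d/d')^2$. Now (F6) and Jensen's inequality give the claim. ∎

### C.5 Proof of Theorem 3.5

Let $W^\circ=(E\odot\bar z(1,0))H^{-1}X$. Up to the order of its columns, $E\odot\bar z(1,0)$ is block diagonal. So Lemma A.1(a) and (d) give $\|W^\circ\|\le(1+C\epsilon)\sqrt m$. By (7), all margins of $W^\circ$ are at least $1/2-C\epsilon$. A multiple of $W^\circ$ is therefore feasible, with spectral norm at most $2(1+C\epsilon)\sqrt m$ and Frobenius norm at most $C\sqrt{mn}$.

**Statement 1.** Let $W$ be such a minimizer, and put $Z=WX^\top/2$. Then $\|Z\|\le(1+C\epsilon)\sqrt m$, so $\|Z\|_F^2\le(1+C\epsilon)mn$. Let $E'=\operatorname{sgn}Z$, with either sign at zeros, and let $\bar Z=E'\odot\bar z(1,0)$. The constraints imply $F_{y_i}(W,x_i)\ge1$. Since $|z|=2\sigma(z)-z$,
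$$\langle Z,\bar Z\rangle=\sum_{i,r}|Z_{y_i,r,i}|\ge mn-\sum_k\sqrt{m|\mathcal S_k|}\,\|Z\|\ge mn(1-C/\sqrt n).$$
Because $\|\bar Z\|_F^2=mn$, expanding the square gives $\|Z-\bar Z\|_F^2\le Cmn(\epsilon+n^{-1/2})$. Apply Lemma 4.3 to $W/2$ with $W'=0$, $s=\alpha=1$, $\phi=0$ and $\xi=C(\epsilon+n^{-1/2})^{1/2}$.

**Statement 2.** The rows of a Frobenius minimizer lie in the span of the training inputs, say $w_{k,r}=X^\top\rho_{kr}$. In terms of the preactivations $z=H\rho_{kr}$, we have $\|w_{k,r}\|^2=z^\top H^{-1}z$, whose derivative in $z_i$ is $2\rho_{kri}$. Raising $z_i$ when $k=y_i$, or lowering it when $k\ne y_i$, preserves feasibility. Minimality therefore forces $\rho_{kri}\ge0$ in the first case and $\rho_{kri}\le0$ in the second.

The bound $\|W\|_F\le C\sqrt{mn}$ gives $\operatorname{avg}_r\|\rho_{kr}\|\le C\sqrt n$. Finally,
$$1\le F_{y_i}(W,x_i)\le\operatorname{avg}_r\rho_{y_i,r,i}+\operatorname{avg}_r\big|((H-I)\rho_{y_i,r})_i\big|.$$
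The last terms sum over $i$ to at most $\sqrt n\,\|H-I\|\sum_k\operatorname{avg}_r\|\rho_{kr}\|\le Cn\sqrt{n/D}$. Lemma 4.4 thus applies with $s=1$. ∎
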